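# A direct proof of optimal projection for sparse recovery under nonnegativity and sum-to-one constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Sparse simplex; Nonconvex projection; Iterative hard thresholding; Convergence

### ABSTRACT

Li, Leung and So treat least squares under sparsity, nonnegativity and sum-to-one constraints by modified iterative hard thresholding (MIHT). Their main result is that a sort-and-threshold routine computes an exact Euclidean projection onto the nonconvex feasible set. We prove this for every input and every sparsity level with one sum-of-squares inequality. The proof covers both stopping conditions and all ties at once, and it calls on no optimality condition, duality theorem or previously known projection formula. We also give an elementary proof that the whole MIHT sequence converges when the step-size $\eta>0$ is constant and satisfies $2\eta\|\mathbf A\|_2^2<1$, where $\mathbf A$ is the measurement matrix. This closes a gap in the original convergence argument without the Kurdyka–Łojasiewicz inequality.

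## 1. Introduction

Sparse recovery seeks a vector with few nonzero entries that explains a set of linear measurements. When the entries are proportions, such as portfolio weights in index tracking or abundances in hyperspectral unmixing, they must also be nonnegative and add up to one [1,2].

### 1.1. Prior art

Let $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf y\in\mathbb R^m$ and $S\in\{1,\dots,n\}$. The task is to minimize $f(\mathbf x)=\|\mathbf{Ax}-\mathbf y\|_2^2$ over

$$
\mathcal C=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge 0,\ \mathbf 1^T\mathbf x=1,\ \|\mathbf x\|_0\le S\},
\tag{1}
$$

where $\|\mathbf x\|_0$ counts the nonzero entries. MIHT [1] is projected gradient descent on $\mathcal C$, so each of its iterations solves a problem of the form

$$
\min_{\mathbf x}\ \|\mathbf x-\mathbf z\|_2^2\quad\text{s.t. }\mathbf x\in\mathcal C .
\tag{2}
$$

We know of three ways to show that sorting and thresholding solves (2). Li et al. [1, Theorems 1 and 2] treat the two stopping conditions of their routine separately. One is settled by the Karush–Kuhn–Tucker (KKT) conditions. The other takes seven lemmas, which follow the loss as the support is enlarged or altered.

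An earlier and shorter proof, due to Kyrillidis et al. [2, Theorem 1], has two stages. Exchanging coordinates of a minimizer first reduces (2) to a convex problem on the $S$ largest entries of $\mathbf z$. The known formula for projection onto the simplex then solves that problem. This formula needs its own proof, for example the KKT argument in [3]. Beck and Hallak [4] extend the exchange approach to sparse symmetric sets.

Recently, Hou et al. [5, Proposition 1 and Section 3.1.2] obtained the solution by duality. They dualize the sum-to-one constraint, insert the formula for projection onto the nonnegative sparse vectors, and solve for the multiplier.

As for the iterates, the standard route to convergence of the whole sequence is the theorem of Attouch et al. [6], which rests on the Kurdyka–Łojasiewicz (KL) inequality for semialgebraic functions. Arguments without KL exist for related sparsity-constrained problems under extra hypotheses. Tam [7] proves local convergence near strong fixed points. Alcantara and Lee [8, Theorem 2.1(b)] assume that the projected gradient map is single-valued at a cluster point.

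### 1.2. Motivations and contributions

Each of the three optimality proofs passes through a second projection problem, which must then be solved. We avoid that step by comparing the output of the routine directly with an arbitrary feasible vector. The algorithm and the results are known, and our contributions are the proofs:

- (i) The main result of [1], its Theorems 1 and 2, is proved in full by a feasibility check and one inequality. The proof has no lemmas and cites no result.
- (ii) For a constant step-size $\eta>0$ with $2\eta\|\mathbf A\|_2^2<1$, convergence of the whole sequence is derived from the usual descent estimate and Pythagoras' theorem. Neither KL nor uniqueness of the projection is needed.

Section 2 recalls the algorithm, proves the main theorem and states the convergence results. Section 3 concludes, and the appendices contain the convergence proofs.

## 2. Algorithm analysis

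### 2.1. The MIHT method

From any $\mathbf x^1\in\mathbb R^n$, MIHT iterates

$$
\mathbf z^{t+1}=\mathbf x^t-2\eta\mathbf A^T(\mathbf{Ax}^t-\mathbf y),\qquad
\mathbf x^{t+1}=P_{\mathcal C}(\mathbf z^{t+1}),
\tag{3}
$$

where $P_{\mathcal C}(\mathbf z)$ is the output of Algorithm 1. Our threshold $\tau_s$ is written $\mu_s/2$ in [1].

---

**Algorithm 1** Projection $P_{\mathcal C}(\mathbf z)$ of [1].

**Input:** $\mathbf z\in\mathbb R^n$ and $S\in\{1,\dots,n\}$.

1. Relabel the coordinates so that $z_1\ge\dots\ge z_n$, breaking ties arbitrarily.
2. For $s=1,2,\dots$, compute $\tau_s=(z_1+\dots+z_s-1)/s$. Stop as soon as $s=S$ or $z_{s+1}\le\tau_s$.
3. Set $\chi_i=z_i-\tau_s$ for $i\le s$, and $\chi_i=0$ for $i>s$.

**Output:** $\boldsymbol\chi$, with the original labels restored.

---

### 2.2. Optimal projection $P_{\mathcal C}(\mathbf z)$

#### 2.2.1. Optimality of Algorithm 1

The following statement combines Theorems 1 and 2 of [1].

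**Theorem 1.** *For every $\mathbf z\in\mathbb R^n$ and $S\in\{1,\dots,n\}$, the output $\boldsymbol\chi$ of Algorithm 1 is an optimal solution of (2).*

**Proof.** We work with the sorted labels. Let $s$ be the stopping index and let $\tau=\tau_s$.

*Feasibility.* If $s=1$, then $\chi_1=1$. Otherwise the loop did not stop at $s-1$, so $s(z_s-\tau_s)=(s-1)(z_s-\tau_{s-1})>0$. Thus $\chi_1\ge\dots\ge\chi_s>0$. These entries sum to one, so $\boldsymbol\chi\in\mathcal C$.

*Optimality.* Take any $\mathbf x\in\mathcal C$, and choose indices $j_1<\dots<j_S$ that include its support. Since $j_r\ge r$,

$$
z_{j_r}-\tau\ \le\ z_r-\tau\ \le\ \chi_r\qquad(r=1,\dots,S).
\tag{4}
$$

The last step is an equality for $r\le s$, and for $s<r\le S$ it follows from the stopping condition $z_{s+1}\le\tau$. Expand the squares using $\boldsymbol\chi^T\mathbf z=\|\boldsymbol\chi\|_2^2+\tau$ and $\mathbf 1^T\mathbf x=1$, and then apply (4) with $\mathbf x\ge0$:

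$$
\|\mathbf x-\mathbf z\|_2^2-\|\boldsymbol\chi-\mathbf z\|_2^2
=\sum_{r=1}^S\Big(x_{j_r}^2-2x_{j_r}(z_{j_r}-\tau)+\chi_r^2\Big)
\ \ge\ \sum_{r=1}^S(x_{j_r}-\chi_r)^2\ \ge\ 0.
\tag{5}
$$

Hence $\boldsymbol\chi$ is optimal. ■

#### 2.2.2. Comparison with earlier proofs

Two earlier ideas are visible in (5). Matching $j_r$ with $r$ performs all the exchanges of [2,4] at once. The threshold $\tau$ is, up to sign, the multiplier of the sum-to-one constraint in [3,5]. The simplification comes from using the two together, because (4) then completes a square in every coordinate.

The exchange proof [2] is already short once the simplex formula is granted, and the dual derivation [5] is short once its duality criterion and sparse projection formula are granted. Inequality (5) removes these prerequisites. It also does not presuppose a minimizer, and it needs no separate treatment of ties or of supports smaller than $S$. The classical simplex formula is recovered as the case $S=n$.

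### 2.3. Convergence analysis

We consider the infinite sequence (3) with a constant step-size in the range used in [1]:

$$
\eta>0,\qquad \kappa:=1-2\eta\|\mathbf A\|_2^2>0,
\tag{6}
$$

where $\|\mathbf A\|_2$ is the spectral norm. The first result concerns the objective value and corresponds to [1, Theorem 3].

**Theorem 2.** *Assume (6). Whenever $\mathbf x^t\in\mathcal C$, and hence for every $t\ge2$,*

$$
f(\mathbf x^t)-f(\mathbf x^{t+1})\ \ge\ \frac{\kappa}{2\eta}\,\|\mathbf x^{t+1}-\mathbf x^t\|_2^2 .
\tag{7}
$$

*For these $t$, we therefore have $f(\mathbf x^{t+1})\le f(\mathbf x^t)$, with equality exactly when $\mathbf x^{t+1}=\mathbf x^t$. Since $f\ge0$, the sequence $\{f(\mathbf x^t)\}$ converges.*

**Proof.** See Appendix A.

Feasibility of $\mathbf x^t$ is used tacitly in [1, (G.8)], and it cannot be omitted. For $\mathbf A=\mathbf I$ and $\mathbf y=\mathbf x^1=\mathbf 0$, we have $f(\mathbf x^1)=0<f(\mathbf x^2)$.

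The second result concerns the iterates and corresponds to [1, Theorem 4].

**Theorem 3.** *Assume (6). For every $\mathbf x^1\in\mathbb R^n$, and however ties are broken in Algorithm 1:*

- *(i) $\{\mathbf x^t\}$ is bounded;*
- *(ii) $\|\mathbf x^{t+1}-\mathbf x^t\|_2\to0$;*
- *(iii) $\{\mathbf x^t\}$ converges to a point of $\mathcal C$.*

**Proof.** See Appendix B.

Theorem 4 of [1] takes over condition (6) from the theorem before it. It also lists coercivity of a function $h$, which is not defined there. We read $h$ as $f$ plus the indicator function of $\mathcal C$, which is coercive because $\mathcal C$ is bounded.

The argument for (iii) in [1, Appendix H] asserts that distinct cluster points would have distinct objective values. This step is unjustified, since a sequence with strictly decreasing objective values can accumulate at several points of one level set. Appendix B shows that the MIHT sequence does not do so.

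## 3. Conclusion

The optimality of the sort-and-threshold projection follows from the single inequality (5), for every input and sparsity level. Under the step-size condition (6), the MIHT iterates converge because their distance to a cluster point is eventually nonincreasing. We make no claim that the limit minimizes $f$ globally on $\mathcal C$.

## Appendix A. Proof of Theorem 2

This is the standard surrogate argument [9], also used in [1]. Put $q(\mathbf u)=\|\mathbf u\|_2^2-2\eta\|\mathbf{Au}\|_2^2$. By (6),

$$
0\le\kappa\|\mathbf u\|_2^2\le q(\mathbf u)\le\|\mathbf u\|_2^2 .
\tag{A.1}
$$

There is a constant $c_t$ such that, for all $\mathbf x\in\mathbb R^n$,

$$
\|\mathbf x-\mathbf z^{t+1}\|_2^2=2\eta f(\mathbf x)+q(\mathbf x-\mathbf x^t)+c_t .
\tag{A.2}
$$

Indeed, with $\mathbf u=\mathbf x-\mathbf x^t$, each side equals $\|\mathbf u\|_2^2+4\eta\,\mathbf u^T\mathbf A^T(\mathbf{Ax}^t-\mathbf y)$ plus a constant.

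By Theorem 1, $\mathbf x^{t+1}$ minimizes (A.2) over $\mathcal C$. Comparing it with $\mathbf x^t\in\mathcal C$ gives

$$
2\eta f(\mathbf x^{t+1})+q(\mathbf x^{t+1}-\mathbf x^t)\le2\eta f(\mathbf x^t),
$$

and (7) follows from (A.1). ■

## Appendix B. Proof of Theorem 3

We trap the sequence near a cluster point, as Bauschke and Noll [10, Theorem 3.4] do for alternating projections on finite unions of convex sets (see also [7,8]). Estimate (B.2) is a local form of the familiar three-point inequality for convex problems [11]. Neither result is assumed.

For $t\ge2$ the iterates lie in the compact set $\mathcal C$, which gives (i). The left side of (7) tends to zero, which gives (ii).

For (iii), let $\mathbf x^*\in\mathcal C$ be a cluster point and let $\rho$ be its smallest positive entry. By Theorem 2 and continuity, $f(\mathbf x^*)\le f(\mathbf x^{t+1})$ for all $t\ge1$. We claim that

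$$
\|\mathbf x^{t+1}-\mathbf x^*\|_2<\rho
\quad\Longrightarrow\quad
\|\mathbf x^{t+1}-\mathbf x^*\|_2\le\|\mathbf x^t-\mathbf x^*\|_2 .
\tag{B.1}
$$

Under the hypothesis of (B.1), the support $J$ of $\mathbf x^{t+1}$ contains that of $\mathbf x^*$. Hence $\mathbf x^*-\mathbf x^{t+1}$ vanishes outside $J$, and its entries sum to zero. By Step 3 of Algorithm 1, $\mathbf z^{t+1}-\mathbf x^{t+1}$ is constant on $J$. These two vectors are therefore orthogonal. Pythagoras' theorem, (A.2) and (A.1) yield

$$
\begin{aligned}
\|\mathbf x^*-\mathbf x^{t+1}\|_2^2
&=\|\mathbf x^*-\mathbf z^{t+1}\|_2^2-\|\mathbf x^{t+1}-\mathbf z^{t+1}\|_2^2\\
&=2\eta\big(f(\mathbf x^*)-f(\mathbf x^{t+1})\big)+q(\mathbf x^*-\mathbf x^t)-q(\mathbf x^{t+1}-\mathbf x^t)\\
&\le\|\mathbf x^*-\mathbf x^t\|_2^2 ,
\end{aligned}
\tag{B.2}
$$

which proves (B.1).

By (ii) and the choice of $\mathbf x^*$, there is a $T$ with $\|\mathbf x^T-\mathbf x^*\|_2<\rho/2$ and $\|\mathbf x^{t+1}-\mathbf x^t\|_2<\rho/2$ for all $t\ge T$. If $t\ge T$ and $\|\mathbf x^t-\mathbf x^*\|_2<\rho/2$, the triangle inequality gives the hypothesis of (B.1), so

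$$
\|\mathbf x^{t+1}-\mathbf x^*\|_2\le\|\mathbf x^t-\mathbf x^*\|_2<\rho/2 .
$$

By induction, $\|\mathbf x^t-\mathbf x^*\|_2$ is nonincreasing for $t\ge T$. It has a subsequence tending to zero, so $\mathbf x^t\to\mathbf x^*$. ■

## References

[1] X.-P. Li, C.-S. Leung, H.C. So, Sparse recovery under nonnegativity and sum-to-one constraints, *Inf. Sci.* (2024).

[2] A. Kyrillidis, S. Becker, V. Cevher, C. Koch, Sparse projections onto the simplex, in: *Int. Conf. Mach. Learn. (ICML)*, 2013, arXiv:1206.1529.

[3] W. Wang, M.Á. Carreira-Perpiñán, Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application, arXiv:1309.1541, 2013.

[4] A. Beck, N. Hallak, On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms, *Math. Oper. Res.* 41 (1) (2016) 196–223.

[5] D. Hou, T. Tang, K.-C. Toh, S. Wang, On the efficient computation of proximal operators of affine-constrained nonconvex functions, arXiv:2602.23626, 2026.

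[6] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, *Math. Program.* 137 (1–2) (2013) 91–129.

[7] M.K. Tam, Algorithms based on unions of nonexpansive maps, arXiv:1710.08227, 2017.

[8] J.H. Alcantara, C.-p. Lee, Accelerated projected gradient algorithms for sparsity constrained optimization problems, in: *Adv. Neural Inf. Process. Syst. (NeurIPS)*, 2022, arXiv:2211.02271.

[9] T. Blumensath, M.E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.* 14 (5) (2008) 629–654.

[10] H.H. Bauschke, D. Noll, On cluster points of alternating projections, arXiv:1307.2712, 2013.

[11] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (1) (2009) 183–202.
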